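# Partitioning Graphs with Many Arbitrary Clusters and a Sparse Random Cut with Given Expected Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planted partitions can be recovered in sparse graphs with heavy-tailed expected degrees when the whole graph is random. Algorithms that tolerate arbitrary graphs inside the classes are known too, but their constant factor guarantees need a cut whose average degree grows with $n$.

We consider any number of classes, of any sizes, carrying arbitrary graphs. Only the edges between the classes are random. Their expected degree sequence is arbitrary and unknown, and its mean may be constant. We recover all but an $\varepsilon$-fraction of the partition in polynomial time once the edge expansion of the classes exceeds this mean by a factor depending on $\varepsilon$ alone. The condition is best possible up to that factor. With no assumption on the classes, we find multicuts and partitions into small pieces whose cost is within a constant factor of the planted cut plus $n$.

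The proof rests on an incompressibility property. Well-connected clusters force a semidefinite relaxation to gather the short random edges in few balls, even when the random graph is too sparse to enforce this by itself.

## 1 Introduction

We begin with the model. Subsection 1.2 compares it with earlier ones.

### 1.1 The model

The set $V=\{1,\dots,n\}$ is split into classes $V_1,\dots,V_k$, the *planted partition*. Neither $k$ nor the class sizes are restricted. We write $V(u)$ for the class of $u$. Each vertex has a weight $w_u\ge0$, and the mean weight is $\overline w\ge1$. The graph $G$ arises in three steps.

1. An arbitrary graph $H$ is fixed, each edge of which lies inside a class.
2. A random set $R$ of edges between different classes is drawn. Each such pair $\{u,v\}$ is included independently with probability at most $w_uw_v/(\overline wn)$.
3. An adversary who sees $H\cup R$ may delete any edges of $R$, delete up to $\overline wn$ edges of $H$, and insert up to $\overline wn/\ln n$ arbitrary edges.

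All we use about step 2 is that every set $F$ of pairs satisfies

$$\Pr[F\subseteq R]\le e^{\overline wn}\prod_{\{u,v\}\in F}\frac{w_uw_v}{\overline wn}.\tag{1}$$

Multiplying the weights by a common factor greater than 1 preserves (1). So $\overline w\ge1$ is a convention, which adds a term of order $n$ to our bounds if the cut is sparser. When the probabilities in step 2 are of the stated order and a constant fraction of the total weight lies outside each class, $\overline wn$ is of the order of $\mathbf E|R|$.

Our algorithms receive $G$ and $\overline w$. They do not receive the weights, the class sizes or $k$. Throughout, $\varepsilon\in(0,1/4]$ is fixed and $n$ is large in terms of $\varepsilon$. Constants hidden by $O$ are polynomial in $1/\varepsilon$ and depend on nothing else.

### 1.2 Motivation and related literature

Dasgupta, Hopcroft and McSherry [8] recover planted partitions in random graphs with given expected degrees of at least $\log^6n$. Coja-Oghlan, Goerdt and Lanka [5], whose paper is our starting point, lower this bound to a constant. Later work dispenses with knowing the expected degrees [6], reaches sharp thresholds [11], and admits many classes when the degrees are homogeneous [3].

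The aim of [5] is to cluster networks that classical random graphs fail to describe. Yet in all these papers each cluster is itself a random graph. Real clusters may have geometry, dense spots and subclusters. They are also numerous and of very different sizes, as in the benchmark of [13].

Spectral methods do apply to arbitrary graphs with a large eigenvalue gap [17]. But the gap of a cluster can be as small as the square of its conductance. The known approximation algorithms that avoid this loss pay unbounded factors, such as $O(\log n)$ for Multicut [10]. Under the Unique Games Conjecture no constant factor is possible for that problem [2].

The closest work is by Makarychev, Makarychev and Vijayaraghavan. In [14] the clusters are arbitrary and the cut is uniformly random, with average degree at least $\sqrt{\log n}\,(\log\log n)^2$. They solve Balanced Cut, Multicut and other problems within a constant factor of the planted cut, and they recover two classes that are expanders. In [15] they allow any permutation-invariant random cut between two classes fixed in advance, and find a balanced cut of size $O(|R|+n\log^3n)$. Cohen-Addad, d'Orsi and Mousavifar speed up [14] and ask which density a constant factor requires [4, Remark 2.1].

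We show that constant average degree suffices when the clusters are fixed in advance, for every degree sequence and any number of classes. In some respects the earlier models are wider. In [14] the graph $H$ may depend on $R$, and [15] allows dependencies excluded by (1). Also, unlike [5], we treat only partitions with few edges between the classes, so colourings are not covered.

### 1.3 Techniques and results

We express the requirements on a partition through *loads* $a_{uv}\ge0$, and put $a_u(S)=\sum_{v\in S}a_{uv}$. For a partition $\mathcal P$ let $P(u)$ be the piece containing $u$. We call $u$ *overloaded* if $a_u(P(u))>1+\varepsilon$. Some vertices are declared *strict* and must not be overloaded. In addition there are *prices* $p_u\ge0$ with $\sum_u p_u\le1$, and the total price of the overloaded vertices should be small. We write $\|y\|^2=\sum_up_uy_u^2$.

A *vector metric* is a function $d(u,v)=1-\langle\varphi_u,\varphi_v\rangle$, given by unit vectors $\varphi_u$, that takes values in $[0,1]$ and obeys the triangle inequality. The *length* of an edge is the distance between its ends, and $d(\Gamma)$ is the total length of the edges of a graph $\Gamma$. By $B(Z,x)$ we denote the set of vertices within distance $x$ of a vertex or set $Z$.

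Let $m$ be the least power of 4 with $m\ge8\overline wn$, and let $\ell=4^T$ be the least power of 4 with $\ell\ge\ln n$. We set

$$r=\frac{\varepsilon^2}{28},\quad \alpha=\frac r{120},\quad \kappa=\frac{\sqrt r}{12\pi},\quad c=\Big\lceil\frac{288}{\alpha\kappa}\Big\rceil,\quad \theta=\frac{\varepsilon}{T+1},$$

and $b_j=m/4^j$, $c_j=2c(1+2^{-j})$.

**Algorithm 1.**

*Input:* $G$, $\overline w$, the loads, the prices and the strict vertices.

*Output:* A partition of $V$.

A *pass* receives a number $q$ and a vector $y\in[0,1]^V$. It starts with $W=V$ and $\Gamma=G$ and performs the following round for $j=0,\dots,T$.

1. Let $K_j$ consist of those $y'\in[0,1]^V$ that vanish on the strict vertices, have $\sum_u p_uy'_u\le q$, and admit a vector metric $d$ on $W$ with
$$d(\Gamma)\le2b_j,\qquad\sum_{v\in W}a_{uv}\,\big(1-d(u,v)-y'_u\big)_+\le1-y'_u\quad(u\in W).\tag{2}$$
Give up if $K_j$ is empty. Otherwise compute $y^j\in K_j$ minimizing $\|y^j-y\|$, with its metric $d=d_j$. If $\|y^j-y\|>\theta$, end the pass and return $y^j$.
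2. Delete from $\Gamma$ all edges longer than $\alpha$.
3. Delete an edge set $F$ minimizing $|F|-c_j\cdot\mathrm{comp}(\Gamma-F)$, where $\mathrm{comp}$ counts components.
4. If $j=T$, let $Z_j=W$. Otherwise put $\nu(v)=p_v+\frac1{4b_j}\sum_{e\in\Gamma,\,e\ni v}d(e)$ and *choose* a power of two $N\le2n$. Call $v$ *heavy* if $\nu(B(v,2r))\ge1/(N\ell^2)$. Take a maximal set $Z$ of heavy vertices at pairwise distances greater than $4r$. If $N>\sqrt\ell$, let $Z_j=Z$. If not, *choose* $Z_j\subseteq Z$ with $|Z_j|\le N$.
5. Use Lemma 6 below to find $U_j$ with $B(Z_j,5r)\subseteq U_j\subseteq B(Z_j,6r)$ and to split $U_j$ into pieces of diameter at most $14r$. Remove $U_j$ from $W$ and $\Gamma$.

A pass that finishes round $T$ returns the partition into all its pieces.

For each multiple $q$ of $\varepsilon$ in $[0,2]$, run a pass with $y=0$. Whenever a pass returns a vector, run a fresh pass with that vector, up to $1+2/\theta^2$ passes in all. Try all choices in Step 4. Among the partitions obtained that cut at most $C\overline wn$ edges, output one whose overloaded vertices have the least total price. Here $C$ is the constant of Theorem 2.

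Step 1 is a semidefinite program, and $K_j$ is convex. As is customary we treat such programs as solved exactly; exponentially small errors do not affect the estimates. Step 3 takes polynomial time by Fact 5.

In Step 4 the balls $B(z,2r)$, $z\in Z$, are disjoint and $\nu(W)\le2$. Hence

$$|Z|\le2N\ell^2\qquad\text{and}\qquad|Z_j|\le2N^5\quad(j<T).\tag{3}$$

So a round offers $\exp(O(\sqrt\ell\ln\ell))$ choices. A sequence of passes has $O(T^3)$ rounds, which gives $n^{o(1)}$ branches in all. Thus the algorithm is deterministic and runs in polynomial time.

**Theorem 2.** *There is $C=\varepsilon^{-O(1)}$ such that the following holds with probability at least $1-e^{-\overline wn}$ over $R$, simultaneously for all actions of the adversary and all loads, prices and strict vertices. If $a_u(V(u))\le1$ for every strict $u$, then Algorithm 1 outputs a partition such that*

1. *at most $C\overline wn$ edges are cut,*
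2. *no strict vertex is overloaded,*
3. *the overloaded vertices have total price at most $p^*+4\varepsilon$, where $p^*$ is the total price of the vertices with $a_u(V(u))>1$.*

Let all vertices be strict. Taking $a_{uv}=2$ on given pairs and $0$ elsewhere, or taking $a_{uv}=1/s$ everywhere, yields the following.

**Corollary 3.** *With the same probability, each of the following can be achieved in polynomial time by deleting $O(\overline wn)$ edges of $G$.*

1. *(Multicut) Disconnect any given pairs of vertices that the planted partition separates.*
2. *Leave components of size at most $(1+\varepsilon)s$, for any given $s\ge\max_i|V_i|$.*

The prices allow us to recover classes whose sizes are unknown. Let $\mu$ be a probability distribution on $V$ with positive rational values, given with the input. The *distance* between two partitions is the least $\mu$-mass of a set outside which they coincide.

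**Theorem 4.** *There are $C^*=\varepsilon^{-O(1)}$ and a deterministic polynomial time algorithm for which the following holds with probability at least $1-e^{-\overline wn}$. Suppose that for all $i$ and all $S\subseteq V_i$ with $\mu(V_i)/C^*\le\mu(S)\le\mu(V_i)/2$,*

$$e_H(S,V_i\setminus S)\ge C^*\,\overline wn\,\mu(S),\tag{4}$$

*where $e_H$ counts the edges of $H$ between two sets. Then, given $G$, $\overline w$ and $\mu$, the algorithm outputs a partition within distance $\varepsilon$ of the planted one.*

For uniform $\mu$, condition (4) asks for edge expansion $C^*\overline w$. For $\mu$ proportional to the degrees in $G$, it asks for conductance $C^*\overline wn/(2|E(G)|)$, which is linear in the fraction of edges between classes. Small sets need not expand, so a few isolated vertices or dangling trees do no harm.

The factor $C^*$ on the right of (4) cannot be replaced by $1/8$. To see this, plant a random bisection in an independent $G_{n,\overline w/n}$ with $\overline w$ large. By the Chernoff bound both halves then have the weaker expansion, but the graph carries no information about the bisection.

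Solving a relaxation repeatedly, deleting long edges and removing heavy balls is the scheme of [14]. Using the clusters to give an impossibly short description of the random edges is an idea of [15], where it needs polylogarithmic degrees. Our main new step is one description of $O(\overline wn)$ bits that serves all rounds at once. It leads to Theorem 8 in the next section.

## 2 Basic facts

### 2.1 Notation

1. Graphs are identified with their edge sets when the vertex set is clear.
2. $\partial S$ is the set of edges of the current graph $\Gamma$ with exactly one end in $S$.
3. For a partition $\mathcal Q$, $\mathrm{cut}_\Gamma(\mathcal Q)$ is the number of edges of $\Gamma$ joining different parts.
4. For a function $f$ on vertices, $f(S)=\sum_{v\in S}f(v)$.
5. A set of vertices *meets* an edge if it contains an end of the edge.

### 2.2 Forests and level sets

**Fact 5.** *Let $\Gamma$ be a graph on $Y$.*

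1. *[7] For rational $\lambda>0$, a set $F$ minimizing $|F|-\lambda\cdot\mathrm{comp}(\Gamma-F)$ can be found in polynomial time.*
2. *(Nash-Williams, Edmonds; see [18, Chapters 42 and 51].) The unions of $c$ forests of $\Gamma$ are the independent sets of a matroid. Its rank is the minimum of $\mathrm{cut}_\Gamma(\mathcal Q)+c(|Y|-|\mathcal Q|)$ over all partitions $\mathcal Q$ of $Y$.*

The next lemma is standard. Its second item is the region growing of [10]. A proof is included in Subsection 6.1.

**Lemma 6.** *Let $\Gamma$ be a graph on $W$, let $d$ be a vector metric, and let $Z\subseteq W$. The following can be found in polynomial time.*

1. *For $x\ge0$, a set $U$ with $B(Z,x)\subseteq U\subseteq B(Z,x+r)$ such that $r|\partial U|$ is at most the total length of the edges met by $B(Z,x+r)$.*
2. *For $U\subseteq B(Z,6r)$ and positive $s\ge d(\Gamma)$, a partition of $U$ into pieces of diameter at most $14r$, with at most $2s\ln(|Z|+1)/r$ edges between them.*

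### 2.3 The idea of the analysis

We want at most $b_j$ random edges to be left in round $j$. If all but $b_j/4$ of them are met by $N_j$ balls, then removing these balls achieves the next target at cost about $b_j\ln N_j$. So we need $\sum_jb_j\ln N_j=O(m)$.

The edges left in a late round may form a matching. A metric can contract a matching and scatter its edges widely, so $R$ by itself gives no useful bound on $N_j$.

The bound comes from $H$. After Step 3 the ends of the remaining random edges are joined by many disjoint forests of $H$. One of these forests is short and has few components, so the ends fall into few groups of small diameter. If the random edges are short and yet scattered, the positions of these groups reveal about $\ln N_j$ bits on each random edge. A random graph cannot be compressed in this way by more than the cost of describing the forests.

The forests depend on $R$ through all earlier deletions. But the slow decrease of $c_j$ makes the number of deletions fall geometrically, and then $O(m)$ bits describe the forests of all rounds together.

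**Definition 7.** *An $M$-history consists of graphs $H=H_{-1}\supseteq H_0\supseteq\dots\supseteq H_{T-1}$ on $V$ with*

$$|H_{j-1}\setminus H_j|\le2^{-j}M\qquad(0\le j<T),\tag{5}$$

*a set $\mathcal J\subseteq\{0,\dots,T-1\}$, and for each $j\in\mathcal J$ the following data: a set $J_j\subseteq R$ of $b_j/4$ edges, an integer $N_j\ge1$, and a vector metric $d_j$ on the union $Y_j$ of those components of $H_j$ that meet an edge of $J_j$. For $j\in\mathcal J$ we require:*

1. *$d_j(H_j[Y_j])\le2b_j$, and the edges of $J_j$ have length at most $\alpha$.*
2. *Every partition $\mathcal Q$ of $Y_j$ into sets connected in $H_j$ has $c|\mathcal Q|\le\mathrm{cut}_{H_j}(\mathcal Q)+2b_j$.*
3. *Every ball $B(v,r)$, $v\in Y_j$, meets at most $b_j/N_j$ edges of $J_j$.*

**Theorem 8.** *Let $M=O(m)$ be given. With probability at least $1-e^{-m}$, every $M$-history satisfies*

$$\sum_{j\in\mathcal J}b_j\ln N_j=O(m).$$

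Section 3 derives Theorem 2 from this statement, and Section 4 proves it. Theorem 4 is proved in Section 5.

## 3 Proof of Theorem 2

By (1),

$$\Pr[|R|\ge m]\le e^{\overline wn}\frac{(\overline wn/2)^m}{m!}\le e^{m/8}(e/16)^m\le e^{-m}.$$

We assume that $|R|\le m$ and that the conclusion of Theorem 8 holds, for the value $M=O(m)$ arising in Subsection 3.3. This event depends only on $R$ and fails with probability at most $2e^{-m}\le e^{-\overline wn}$. The rest of the section is deterministic.

### 3.1 Properties of every pass

**Lemma 9.** *Whatever the choices in Step 4, the following hold.*

1. *After Step 3 of round $j$, deleting a further set $F$ would create at most $|F|/c_j$ additional components.*
2. *$|\partial U_j|\le2b_j/r$, and Steps 2 and 3 of round $j$ delete $O(2^{-j}m)$ edges.*
3. *If the pass returns a partition, no strict vertex is overloaded, and the overloaded vertices have total price at most $q+2\varepsilon$.*

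*Proof.* Item 1 is the minimality in Step 3.

Lemma 6 bounds $\partial U_j$, and Step 2 deletes at most $2b_j/\alpha$ edges. Suppose Step 3 deletes $g$ edges and creates $h$ additional components. Comparison with the empty set gives $g\le c_jh$. For $j=0$ this is at most $4cn=O(m)$.

For $j\ge1$, let $f=O(b_j)$ count $\partial U_{j-1}$ together with the edges deleted in Step 2 of round $j$. Item 1 for round $j-1$ gives $f+g\ge c_{j-1}h$. Therefore

$$g\le\frac{c_j}{c_{j-1}-c_j}\,f\le2^{j+1}f=O(2^{-j}m).$$

For item 3, let $u\in U_j$ have $y^j_u\le1-\varepsilon$. Its piece has diameter at most $\varepsilon^2/2$, so every $v\in P(u)$ satisfies

$$1-d_j(u,v)-y^j_u\ge(1-\varepsilon/2)(1-y^j_u).$$

Now (2) gives $a_u(P(u))\le1/(1-\varepsilon/2)\le1+\varepsilon$. This covers the strict vertices. It also bounds the price of the overloaded vertices by

$$\sum_j\sum_{u\in U_j}p_u(y^j_u+\varepsilon)\le\sum_up_uy_u+\sum_j\|y^j-y\|+\varepsilon\le q+2\varepsilon.$$

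Here we used the Cauchy–Schwarz inequality, and that the input $y$ of any pass has $\sum_u p_uy_u\le q$. □

### 3.2 The right choices

Let $y^*_u=1$ if $a_u(V(u))>1$ and $y^*_u=0$ otherwise. Fix a multiple $q$ of $\varepsilon$ with $p^*+\varepsilon\le q\le p^*+2\varepsilon$. We now specify one choice in every round of every pass.

The algorithm cannot locate balls of very small $\nu$-mass. We set these aside in the analysis only, by defining sets $A_0,A_1,\dots$ during the pass. In round $j$ let $A=\bigcup_{i<j}A_i$. Let $X$ consist of the edges inserted by the adversary and the boundaries $\partial A_i$, $i<j$, each taken after Step 3 of round $i$. An edge is *active* if it lies in $R\cap\Gamma$ and has no end in $A$.

Consider the moment after Step 3 of a round $j<T$. Let $Z^*\subseteq W$ be a smallest set such that $B(Z^*,r)$ meets all but at most $b_j/4$ active edges, and put $N_j=|Z^*|$. Choose for $N$ the least power of two with $N\ge\max(N_j,1)$.

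Each heavy vertex of $Z^*$ is within distance $4r$ of a member of $Z$, by the maximality of $Z$. If $N\le\sqrt\ell$, form $Z_j$ by picking one such member for each heavy vertex of $Z^*$. For either range of $N$, the set $U_j$ then contains the $r$-balls around the heavy vertices of $Z^*$.

Let $Z^-$ be the set of the other vertices of $Z^*$. Then $\nu(B(Z^-,2r))\le\ell^{-2}$. Lemma 6 provides a set $A_j$ with $B(Z^-,r)\subseteq A_j\subseteq B(Z^-,2r)$ and

$$p(A_j)\le\ell^{-2},\qquad d_j(\Gamma[A_j])\le\frac{4b_j}{\ell^2},\qquad|\partial A_j|\le\frac{4b_j}{r\ell^2}.\tag{6}$$

**Lemma 10.** *With these choices, at the start of every round $j$ there are at most $b_j$ active edges, and $|X|\le b_j$. Moreover, $K_j$ contains a vector $y^\circ$ that agrees with $y^*$ outside a set of price at most $1/\ell$.*

*Proof.* Initially there are at most $|R|\le b_0$ active edges. In round $j$ we have $B(Z^*,r)\subseteq U_j\cup A_j$, so at most $b_{j+1}$ edges stay active.

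The adversary inserts at most $m/(8\ln n)\le b_T/2$ edges. By (6), $|X|$ plus the lengths $d_i(\Gamma[A_i])$, $i<j$, is at most

$$b_T/2+O(m/\ell^2)\le b_T\le b_j.\tag{7}$$

Also $p(A)\le T/\ell^2\le1/\ell$.

Divide $W$ into blocks. The vertices outside $A$ are grouped by their planted class. Those in $A$ are grouped by the first $A_i$ that contains them. Give all vertices in a block of the first kind the same unit vector. In the block of $A_i$, keep the vectors of $d_i$. Place different blocks in orthogonal subspaces. Different blocks are then at distance 1, so we obtain a vector metric.

Every edge between blocks is active or belongs to $X$. By (7) the total length is at most $2b_j$.

Put $y^\circ_u=y^i_u$ on the block of $A_i$, and $y^\circ_u=y^*_u$ elsewhere. In the constraint (2) for $u$, only the block of $u$ contributes. On the block of $A_i$ the constraint is inherited from round $i$. On the other blocks it follows from the definition of $y^*$. Finally, $y^\circ$ vanishes on the strict vertices, and $\sum_u p_uy^\circ_u\le p^*+1/\ell\le q$. □

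In particular no pass gives up. Next we show that some pass finishes, by the usual argument for successive projections [16]. Suppose that a pass returns $y^j$. Since $K_j$ is convex,

$$\|y^j-y^\circ\|^2\le\|y-y^\circ\|^2-\|y-y^j\|^2.$$

Replacing $y^\circ$ by $y^*$ changes each of the first two squares by at most $1/\ell$. As $\ell=4^T$, we have $2/\ell\le\theta^2/2$ for large $n$. Hence

$$\|y^j-y^*\|^2\le\|y-y^*\|^2-\theta^2/2.$$

Initially $\|y-y^*\|^2\le1$. So at most $2/\theta^2$ passes return a vector, and the next one returns a partition $\mathcal P$. By Lemma 9, $\mathcal P$ satisfies items 2 and 3 of the theorem.

### 3.3 The size of the cut

We extract a history from the pass that returns $\mathcal P$. Let $H_j$ be $H$ without the following edges:

- those deleted by the adversary,
- those deleted in Steps 2 and 3 of rounds $0,\dots,j$,
- those in $\partial U_i$ or $\partial A_i$ for some $i<j$.

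The edges that Step 5 cuts inside a set $U_i$ stay in $H_j$. Thus Lemma 9 and (6) give (5) for some $M=O(m)$, with no reference to the numbers $N_j$.

Let $\mathcal J=\{j<T:N_j\ge1\}$. Fix $j\in\mathcal J$ and consider the moment after Step 3. Start from the set of active edges. As long as some ball of radius $r$ meets more than $b_j/N_j$ of the remaining edges, discard those edges. Fewer than $N_j$ balls are used. By the minimality of $Z^*$, more than $b_j/4$ edges remain. Let $J_j$ consist of $b_j/4$ of them. Then item 3 of Definition 7 holds.

An edge of $H_j$ with one end in $W\setminus A$ has both ends there and belongs to $\Gamma$. So $Y_j\subseteq W\setminus A$, and item 1 follows from (2) and Step 2.

For item 2, let $\mathcal Q$ be given. Let $F$ consist of the active edges, the edges of $X\cap\Gamma$, and the edges of $H_j$ between parts of $\mathcal Q$. Every part of $\mathcal Q$ is a component of $\Gamma-F$.

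A component of $\Gamma$ that intersects $Y_j$ contains an edge of $J_j$. The ends of this edge lie in different planted classes, hence in different parts of $\mathcal Q$. So such a component contains at least two parts, and deleting $F$ creates at least $|\mathcal Q|/2$ additional components. Lemmas 9 and 10 yield

$$c|\mathcal Q|\le c_j|\mathcal Q|/2\le|F|\le\mathrm{cut}_{H_j}(\mathcal Q)+2b_j.$$

We have obtained an $M$-history, so Theorem 8 gives $\sum_{j\in\mathcal J}b_j\ln N_j=O(m)$.

An edge cut by $\mathcal P$ is deleted in Step 2 or 3, lies in some $\partial U_j$, or is cut inside some $U_j$. There are $O(m)$ edges of the first two kinds. By Lemma 6 and (3), the number of the last kind is at most

$$\sum_{j\le T}\frac{4b_j}r\ln(|Z_j|+1)=O\Big(m+\sum_{j\in\mathcal J}b_j\ln N_j+b_T\ln n\Big)=O(m).$$

Since $m<32\overline wn$, this determines $C$. The output of the algorithm cuts at most $C\overline wn$ edges, overloads no strict vertex, and has price no larger than that of $\mathcal P$. □

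## 4 Proof of Theorem 8: Short random edges lie in few balls

We first show that there are few candidates for the forests. A *packing* of a graph is a list of $c$ edge-disjoint forests in it with the largest possible total number of edges. Each forest is regarded as a graph on the whole vertex set.

**Lemma 11.** *There is a family $\mathcal F$, depending only on $H,c,T,M$, of at most $2^{cn+6M+1}$ arrays $(F_{j,i})_{0\le j<T,\,1\le i\le c}$ of forests with the following property. For every chain satisfying (5), some array has $F_{j,1},\dots,F_{j,c}$ as a packing of $H_j$ for all $j$.*

The proof is in Subsection 6.2. For each forest on $V$ we fix an order of $V$ that lists the trees one after another, each in depth-first preorder.

Put $\tau=6\kappa=\sqrt r/(2\pi)$ and $t_0=\lceil11/\kappa\rceil$. Two words in $\{0,1\}^t$ are *close* if they differ in at most $\tau t$ places. A *run* in a list of words is a maximal stretch of equal words.

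**Definition 12.** *A scheme consists of an array from $\mathcal F$, a set $\mathcal J'\subseteq\{0,\dots,T-1\}$, and for each $j\in\mathcal J'$:*

1. *integers $1\le i_j\le c$, $t_j\ge t_0$ and $h_j\in[b_j/6,b_j/4]$,*
2. *a list of $2h_j$ words from $\{0,1\}^{t_j}$ with at most $\kappa b_j/48$ runs, in which at most $42h_j^2e^{-\kappa t_j}$ pairs of positions carry close words.*

*For each $j\in\mathcal J'$ let $I_j$ be a collection of $h_j$ pairs of vertices. Sort its $2h_j$ ends in the order of $F_{j,i_j}$, and assign to them the words of the list in turn. We say that $(I_j)$ fits the scheme if, for each $j$ and each way of breaking ties, at least half of the pairs in $I_j$ receive close words.*

Schemes do not depend on $R$.

### 4.1 Every history yields a scheme

Given a history, put $t_j=\lfloor\ln N_j\rfloor$ and $\mathcal J'=\{j\in\mathcal J:t_j\ge t_0\}$. Take the array provided by Lemma 11. For $j\in\mathcal J'$ let

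$$I_j=J_j\setminus\bigcup_{i\in\mathcal J,\,i>j}J_i.$$

These sets are disjoint, and $h_j=|I_j|$ lies between $\frac{b_j}4(1-\frac13)=b_j/6$ and $b_j/4$. We complete the data to a scheme that $(I_j)$ fits. Fix $j\in\mathcal J'$ and write $t=t_j$, $h=h_j$.

The packing of $H_j$ restricts to a packing of $H_j[Y_j]$, because $Y_j$ is a union of components. By Fact 5, the total number of components of the $c$ restricted forests is

$$\max_{\mathcal Q}\big(c|\mathcal Q|-\mathrm{cut}_{H_j}(\mathcal Q)\big).$$

The maximum is attained at a partition of $Y_j$ into connected sets, so it is at most $2b_j$. The total length of these forests is at most $2b_j$ as well. Hence one restricted forest $F$, whose index we take as $i_j$, has

$$\mathrm{comp}(F)+\frac{2d_j(F)}\alpha\le\frac{6b_j}{\alpha c}\le\frac{\kappa b_j}{48}.\tag{8}$$

Scan $Y_j$ in the order of this forest and divide it into groups. The first vertex of a group is its *leader*. Open a new group upon entering a new tree, or upon reaching a vertex farther than $\alpha$ from the current leader. A depth-first traversal uses each edge twice. By the triangle inequality, the number of groups is therefore at most the left side of (8).

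We now hash by random hyperplanes, as in [1]. Draw $t$ independent standard Gaussian vectors. The word of a vertex records the signs of their inner products with the vector of its leader. By (8), the sorted ends of $I_j$ give a list with at most $\kappa b_j/48$ runs. The word of an end depends only on its vertex, so ties are irrelevant.

For two leaders at distance $x\in[0,1]$, each letter differs independently with probability $\arccos(1-x)/\pi$. This lies between $\sqrt{2x}/\pi$ and $\sqrt x/2$. We apply the Chernoff bound in two cases.

- The ends of an edge of $I_j$ have leaders at distance at most $3\alpha$. A letter differs with probability at most $\tau/2$. The words fail to be close with probability at most $e^{-\tau t/6}=e^{-\kappa t}$.
- Two ends at distance greater than $r$ have leaders at distance at least $r/2$. A letter differs with probability at least $2\tau$. The words are close with probability at most $e^{-\tau t/4}\le e^{-\kappa t}$.

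By item 3 of Definition 7, at most $2hb_j/N_j\le12h^2e^{-t}$ pairs of ends are within distance $r$. So the expected number of close pairs is at most $14h^2e^{-\kappa t}$.

By Markov's inequality, there are more than $42h^2e^{-\kappa t}$ close pairs with probability at most $1/3$. Likewise, more than half of the edges of $I_j$ fail to receive close words with probability at most $2e^{-\kappa t}\le1/3$. Some outcome avoids both events, and its list of words completes the scheme.

### 4.2 Schemes with long words are unlikely to be fitted

Fix a scheme. Suppose first that each $I_j$ is a sequence of $h_j$ ordered pairs, with all ends drawn independently from the distribution $w_u/(\overline wn)$. Break ties at random. By exchangeability, the pairs of $I_j$ induce a uniformly random perfect matching of the $2h_j$ positions. These matchings are independent for different $j$.

Write $h=h_j$, $t=t_j$ and $g=\lceil h/2\rceil$. A given set of $g$ pairs of positions lies in the matching with probability at most

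$$\prod_{i<g}\frac1{2h-1-2i}\le h^{-g}.$$

Thus the matching contains $g$ close pairs with probability at most

$$\Big(\frac{e\cdot42h^2e^{-\kappa t}}{gh}\Big)^g\le\big(84e\cdot e^{-\kappa t}\big)^g\le e^{-\kappa tg/2}\le e^{-\kappa tb_j/24},\tag{9}$$

where we used $t\ge t_0$.

We pass to $R$ by means of (1). A set of $h_j$ edges corresponds to $2^{h_j}h_j!$ sequences of ordered pairs. Hence the expected number of tuples $(I_j)$ of disjoint subsets of $R$ that fit the scheme is at most

$$e^m\prod_{j\in\mathcal J'}\frac{m^{h_j}}{2^{h_j}h_j!}\,e^{-\kappa t_jb_j/24}\le e^{O(m)}\prod_{j\in\mathcal J'}e^{-\kappa t_jb_j/24}.\tag{10}$$

For the inequality, note that $m^{h_j}/(2^{h_j}h_j!)\le(3e\cdot4^j)^{b_j/4}$ and $\sum_j(j+1)b_j=O(m)$.

For given $\mathcal J'$ and $(t_j)$, the number of schemes is at most

$$|\mathcal F|\prod_{j\in\mathcal J'}c\cdot b_j\cdot2^{b_j}\cdot2^{\kappa t_jb_j/48}\le e^{O(m)}\prod_{j\in\mathcal J'}e^{\kappa t_jb_j/48}.\tag{11}$$

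The four factors account for $i_j$, $h_j$, the boundaries of the runs, and the words of the runs.

Multiply (10) by (11), and sum over all $\mathcal J'$ and $(t_j)$ with $\sum_j b_jt_j\ge Lm$. The result is at most

$$e^{O(m)}\,e^{-\kappa Lm/96}\Big(\sum_{t\ge0}e^{-\kappa t/96}\Big)^T\le e^{-m}$$

for a suitable $L=O(1)$. Outside an event of this probability, Subsection 4.1 shows that every $M$-history has

$$\sum_{j\in\mathcal J}b_j\ln N_j\le Lm+(t_0+1)\sum_jb_j=O(m).\qquad\square$$

## 5 Proof of Theorem 4

Let $K$ be an integer, a sufficiently large absolute multiple of $\lceil1/\varepsilon\rceil$. Put $\eta=K^{-2}$ and $\rho=(1+\eta)/(1-\eta)$. In this section the constants hidden by $O$ are absolute. We assume the event of Theorem 2 with $\eta/4$ in place of $\varepsilon$. Let $C$ be the corresponding constant, and set $C^*=3(C+2)/\eta^2$.

Write $\sigma_u=\mu(V(u))$ for the unknown mass of the class of $u$. A *test* with thresholds $s_u>0$ runs Algorithm 1 with prices $\mu$, loads $a_{uv}=\mu(v)/s_u$ and no strict vertices. It calls $u$ *large* if $\mu(P(u))>(1+\eta)s_u$. Theorem 2 holds for all loads at once, so thresholds may depend on earlier tests. It gives

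$$\mu(\text{large vertices})\le\mu\{u:\sigma_u>s_u\}+\eta.\tag{12}$$

### 5.1 A test hardly splits the classes

Let $\mathcal P$ be the partition found in a test. The *core* of a class is its heaviest intersection with a piece. A vertex $u$ is *safe* if it lies in the core of its class and this core has mass at least $(1-\eta)\sigma_u$.

**Lemma 13.** *The unsafe vertices have mass at most $2\eta$.*

*Proof.* Let $\xi_i$ be the mass of $V_i$ outside its core. The intersections of $V_i$ with the pieces can be grouped into two sides, each of mass at least $\xi_i/3$. Indeed, if the core has at least a third of the mass of $V_i$, take it as one side. Otherwise collect intersections until a third is reached.

By (4), either $\xi_i<3\mu(V_i)/C^*$, or $\mathcal P$ cuts at least $C^*\overline wn\xi_i/3$ edges of $H[V_i]$. In total $\mathcal P$ cuts at most $(C+1)\overline wn$ edges of $H$. Hence

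$$\sum_i\xi_i\le3(C+2)/C^*=\eta^2.$$

The classes with $\xi_i>\eta\mu(V_i)$ therefore have total mass at most $\eta$, and the claim follows. □

A test *errs* at $u$ if exactly one of the statements "$u$ is large" and "$\sigma_u>s_u$" is true. Let $\beta$ be the mass of the *ambiguous* vertices, those with $s_u<\sigma_u\le\rho s_u$.

A safe vertex with $\sigma_u>\rho s_u$ is large. So the vertices with $\sigma_u>s_u$ that are not large have mass at most $2\eta+\beta$. By (12), the opposite errors have mass at most $3\eta+\beta$. Altogether,

$$\text{a test errs on a set of mass at most }5\eta+2\beta.\tag{13}$$

### 5.2 Finding the masses of the classes

All vertices search for their $\sigma_u$ in parallel. Each follows a walk that corrects its own errors, as in noisy search [9].

Let $\Lambda=\max_u\log_\rho(1/\mu(u))$, and let $I$ be the least positive multiple of $K$ with $I\ge\Lambda/\eta$. Each vertex keeps an integer $x_u$, initially 0. In iteration $i=0,\dots,I-1$, run a test with

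$$s_u=\rho^{-Kx_u-(i\bmod K)}.$$

Then decrease $x_u$ by 1 if $u$ is large, and increase it by 1 otherwise.

Write $\sigma_u=\rho^{-\lambda_u}$ and $x_u^*=\lfloor\lambda_u/K\rfloor$, so that $0\le x^*_u\le\Lambda$. The vertex $u$ is ambiguous only if $i\equiv\lfloor\lambda_u\rfloor+1\pmod K$. Thus the average of $\beta$ over the iterations is at most $1/K$.

If $x_u\ne x^*_u$ and the test does not err at $u$, then $x_u$ moves towards $x^*_u$. Call $u$ *astray* if $|x_u-x^*_u|\ge2$, and consider the potential $(|x_u-x^*_u|-1)_+$. An error raises it by at most 1. A step without error never raises it, and lowers it by 1 if $u$ is astray. So the number of iterations that start with $u$ astray is at most $\Lambda$ plus twice the number of errors at $u$.

By (13), the mass of the astray vertices is on average at most

$$\eta+2(5\eta+2/K)\le15/K.$$

It is thus at most $45/K$ at the start of at least two thirds of the iterations. We call these iterations *good*.

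### 5.3 The output

At the start of every iteration, run an additional test with $s_u=\rho^{-K(x_u-1)}$, and keep its partition as a candidate. If $u$ is not astray, then $\sigma_u\le s_u\le\rho^{3K}\sigma_u$.

Consider a good iteration. By (12) and Lemma 13, all vertices outside a set of mass $O(1/K)$ are safe, not astray and not large. Such a vertex $u$ satisfies

$$\mu(P(u))\le(1+\eta)\rho^{3K}\sigma_u<2(1-\eta)\sigma_u.$$

So the core of its class holds more than half of the mass of $P(u)$. Consequently, two such vertices share a piece if and only if they share a class. The candidate is within distance $\delta=O(1/K)$ of the planted partition.

The distance between partitions obeys the triangle inequality and can be computed by a maximum weight bipartite matching. We output a candidate for which the radius needed to enclose half of all candidates is smallest. For a candidate from a good iteration this radius is at most $2\delta$. Hence the output is within $2\delta$ of some candidate from a good iteration, and within $3\delta\le\varepsilon$ of the planted partition.

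There are $2I$ tests, and their thresholds have polynomial bit length. So the running time is polynomial. □

## 6 Technical lemmas

### 6.1 Proof of Lemma 6

We may assume $Z\ne\emptyset$. An edge $e$ belongs to $\partial B(Z,x')$ for a set of radii $x'$ of measure at most $d(e)$. Averaging over $x'\in[x,x+r]$ gives the first item.

For the second item, process the vertices $z\in Z$ in turn. Let $U'$ be the part of $U$ not yet assigned to a piece. Let $g(x)$ count the edges of $\Gamma[U']$ that leave $B(z,x)$, and put

$$f(x)=\frac s{|Z|}+\int_{6r}^xg(x')\,dx'.$$

Since $f(7r)/f(6r)\le|Z|+1$, some $x\in[6r,7r]$ has $g(x)\le f(x)\ln(|Z|+1)/r$. Make $U'\cap B(z,x)$ a piece, unless it is empty.

The integral is at most the length of the edges of $\Gamma[U']$ met by this piece, and these edges are not counted again. So the values $f(x)$ sum to at most $2s$. The pieces cover $U$ and have diameter at most $14r$. In both items each sweep has at most $n+1$ different level sets to examine. □

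### 6.2 Proof of Lemma 11

We use a scan that a decoder can replay, in the manner of Kleitman and Winston [12]. Independence refers to the matroid of Fact 5 on the edges of $H$.

Given the chain, go through the edges of $H$ in a fixed order, maintaining an independent set $S$ that is initially empty. Skip an edge $e$ if $S\cup\{e\}$ is dependent. Otherwise *examine* it:

- If $e\in H_{T-1}$, write the bit 0 and add $e$ to $S$.
- If $e\in H_{j-1}\setminus H_j$, write $j+1$ ones followed by a zero.

At most $cn$ edges enter $S$. By (5), the string has length at most

$$cn+\sum_{j\ge0}(j+2)2^{-j}M=cn+6M.$$

From $H$ and the string one can repeat the scan. This reveals the set $E^*$ of examined edges and each of the sets $E^*\cap H_j$.

Every skipped edge is spanned by the final set $S$, and $S\subseteq E^*\cap H_j$ for all $j$. Therefore $E^*\cap H_j$ has the same rank as $H_j$, and every packing of $E^*\cap H_j$ is a packing of $H_j$. Associate with the string the lexicographically first packing of each $E^*\cap H_j$. The arrays obtained in this way form the family $\mathcal F$. □

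## References

1. Charikar, M.: Similarity estimation techniques from rounding algorithms. Proc. 34th STOC (2002) 380–388.
2. Chawla, S., Krauthgamer, R., Kumar, R., Rabani, Y., Sivakumar, D.: On the hardness of approximating multicut and sparsest-cut. Computational Complexity **15** (2006) 94–114.
3. Chin, B., Mossel, E., Sohn, Y., Wein, A.S.: Stochastic block models with many communities and the Kesten–Stigum bound. Proc. COLT (2025).
4. Cohen-Addad, V., d'Orsi, T., Mousavifar, A.: A near-linear time approximation algorithm for beyond-worst-case graph clustering. Proc. ICML (2024). arXiv:2406.04857.
5. Coja-Oghlan, A., Goerdt, A., Lanka, A.: Spectral partitioning of random graphs with given expected degrees. Proc. 4th IFIP TCS (2006).
6. Coja-Oghlan, A., Lanka, A.: Finding planted partitions in random graphs with general degree distributions. SIAM J. Discrete Math. **23** (2009) 1682–1714.
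7. Cunningham, W.H.: Optimal attack and reinforcement of a network. J. ACM **32** (1985) 549–561.
8. Dasgupta, A., Hopcroft, J.E., McSherry, F.: Spectral analysis of random graphs with skewed degree distributions. Proc. 45th FOCS (2004) 602–610.
9. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. **23** (1994) 1001–1018.
10. Garg, N., Vazirani, V.V., Yannakakis, M.: Approximate max-flow min-(multi)cut theorems and their applications. SIAM J. Comput. **25** (1996) 235–251.
11. Gulikers, L., Lelarge, M., Massoulié, L.: Non-backtracking spectrum of degree-corrected stochastic block models. Proc. 8th ITCS (2017).
12. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. **41** (1982) 167–172.
13. Lancichinetti, A., Fortunato, S., Radicchi, F.: Benchmark graphs for testing community detection algorithms. Phys. Rev. E **78** (2008) 046110.
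14. Makarychev, K., Makarychev, Y., Vijayaraghavan, A.: Approximation algorithms for semi-random graph partitioning problems. Proc. 44th STOC (2012). arXiv:1205.2234.
15. Makarychev, K., Makarychev, Y., Vijayaraghavan, A.: Constant factor approximation for Balanced Cut in the PIE model. Proc. 46th STOC (2014). arXiv:1406.5665.
16. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Canad. J. Math. **6** (1954) 393–404.
17. Peng, R., Sun, H., Zanetti, L.: Partitioning well-clustered graphs: spectral clustering works! SIAM J. Comput. **46** (2017) 710–743.
18. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003).
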